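# THE MINIMAX RATE OF BOOTSTRAP APPROXIMATION IN HETEROSCEDASTIC KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the distribution of a studentized kernel regression estimator can be estimated. The setting is an equidistant design, an interior point, a bandwidth $h$ of at most MISE-optimal order, and independent errors with bounded moments of all orders that satisfy Cramér's condition. The regression function and finitely many error moments have known Hölder smoothness. We find the minimax rate in Kolmogorov distance, among all estimators, for every compactly supported Lipschitz kernel whose order is at least two and at most the smoothness of the regression function. A moment-oriented bootstrap attains this rate. This sharpens the main theorem of Sommerfeld (1997), whose bounds contain the term $(nh)^{-1}$. In the worst case, the wild bootstrap with three matched moments cannot avoid that term. Suppose that the regression function and the moments of orders two to four have the same integer smoothness $l\ge2$. Then the best minimax rate over kernels and bandwidths is $n^{-3l/(2l+3)}$, while the wild bootstrap cannot improve on $n^{-2l/(2l+3)}$. We also obtain a bound for the coverage error of one-sided confidence intervals.

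## 1 Introduction

The observations in this paper follow the model

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad 1\le i\le n. \tag{1.1}$$

The errors are independent and centred, with laws $F_i$ and moments $\mu_j(x_i)=E\epsilon_i^j$. The Gasser–Müller estimator is

$$\hat m(x)=\sum_i w_i(x)Y_i,\qquad w_i(x)=\frac1h\int_{x_i-1/(2n)}^{x_i+1/(2n)}K\Big(\frac{x-u}{h}\Big)du .$$

We put $N=nh$ and $\delta=N^{-1/2}$, and assume:

**(A1)** $K$ is Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and has the point $1$ in its support. It has order $k\ge2$, that is, $\int K=1$, $\int u^qK=0$ for $0<q<k$, and $\int u^kK\ne0$. Moreover $N\to\infty$ and $h=O(n^{-1/(2k+1)})$.

Fix $x_0\in(0,1)$ and write $w_i=w_i(x_0)$. We want to estimate the distribution function $G(t)=P(T\le t)$ of the pivot

$$T=\frac{\hat m(x_0)-m(x_0)}{\hat V^{1/2}},\qquad \hat V=\sum_iw_i^2\hat\epsilon_i^2,\qquad \hat\epsilon_i=Y_i-\hat m(x_i), \tag{1.2}$$

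where $T=0$ if $\hat V=0$. This is the statistic $T_{1,n}$ of Sommerfeld (1997).

For $\sigma>0$, the Hölder ball $\mathcal H(\sigma)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\sigma\rceil-1$ are bounded by $C_0$, the last being Hölder continuous with exponent $\sigma-\lceil\sigma\rceil+1$ and constant $C_0$. Membership in $\mathcal H(0)$ is no restriction. The class $\mathcal P$ consists of all models that satisfy the next three conditions with given constants.

**(A2)** $m\in\mathcal H(l)$, where $l=k+s$ and $s\ge0$.

**(A3)** $\mu_2,\mu_3\in\mathcal H(r)$ and $\mu_4,\dots,\mu_J\in\mathcal H(r')$, where $r\ge r'\ge0$ and $J\ge4$.

**(A4)** For all $i$, all $q\ge1$ and all $z>0$,
$$E|\epsilon_i|^q\le C_q,\qquad \sup_{|t|\ge z}\big|Ee^{\mathrm i(t_1\epsilon_i+t_2\epsilon_i^2)}\big|\le\vartheta(z)<1 .$$

Sommerfeld's assumptions fall under the case $s\ge2$, $r\ge2$, $r'=1$, $J=6$. For lower bounds the class must not be too small:

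**(A5)** The constants in (A4) admit every centred law whose density lies between $\phi/2$ and $2\phi$, where $\phi$ is the standard normal density. Also, $C_0$ exceeds the first $J$ moments of $N(0,1)$.

Rates for the wild bootstrap of Wu (1986) in kernel regression were obtained by Cao-Abad (1991) and, for studentized statistics, by Neumann (1997). For a pilot bandwidth $g$, Theorem 4.1 of Sommerfeld (1997) bounds the error of the wild bootstrap estimate of $G(t)$ by

$$O_P\big(h^k+N^{1/2}h^kg^s+(h/g)^{k+1/2}+N^{-1}\big). \tag{1.3}$$

The same theorem treats the moment-oriented bootstrap of Bunke (1997), applied to a pivot with a smoothed variance estimator. There the first term of (1.3) can be lowered, at best to $N^{1/2}h^kn^{-r/(2r+1)}$, and the other terms remain. The term $N^{-1}$ also appears in the coverage expansions of Calonico, Cattaneo & Farrell (2018, 2022). For identically distributed errors, and apart from bias, Hall (1992) obtained the smaller error $N^{-1/2}n^{-1/2}$.

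Minimax estimation of sampling distributions goes back to Beran (1982) for i.i.d. data. Recently Jirak & Peer (2027) used pooled moments to estimate the law of a high-dimensional maximum, and proved a lower bound by perturbing third moments. We know of no earlier result that gives the minimax rate for (1.2) under smoothness of the error moments.

To describe this rate, put

$$\lambda_\sigma=n^{-1/(2\sigma+1)},\qquad \Lambda_\sigma=\max(h,\lambda_\sigma),\qquad \psi_\sigma=(n\Lambda_\sigma)^{-1/2}=\min\big(\delta,\,n^{-\sigma/(2\sigma+1)}\big).$$

From now on $g=\lambda_l$. Let $v$ be the least integer $q\ge0$ with $\int u^qK^3(u)\,du\ne0$. It is finite, and it is zero for nonnegative kernels. Define $\Delta_n=D_1+\dots+D_5$, where

$$\begin{aligned}
D_1&=N^{1/2}h^kg^s, & D_2&=N^{1/2}h^k\psi_r, & D_3&=N^{-1/2}\psi_r\,(h/\Lambda_r)^{\min(v,r)},\\
D_4&=N^{-1}\psi_{r'}, & D_5&=N^{-J/2}. &&
\end{aligned} \tag{1.4}$$

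We prove that, under (A1) to (A5), $\Delta_n$ is the minimax rate. We also prove that the worst-case error of the wild bootstrap is at least of order

$$\Delta_n^W=D_1+h^k+N^{-1},$$

which is the order of (1.3) for the best pilot bandwidth.

The two bootstrap procedures are as follows. Put $r_2=r_3=r$, $r_4=\dots=r_J=r'$ and $r_{J+1}=0$.

- **Pilot.** Let $\tilde m$ be the least squares polynomial of degree $\lceil l\rceil-1$ fitted to the $Y_i$ with $|x_i-x_0|\le g$. The bootstrap data are $Y_i^*=\tilde m(x_i)+\epsilon_i^*$, with conditionally independent $\epsilon_i^*$. The bootstrap pivot is (1.2), computed from these data and centred at $\tilde m(x_0)$.

- **Wild bootstrap.** Take $\epsilon_i^*=\hat\epsilon_i\omega_i$. The $\omega_i$ are i.i.d. with a fixed law, all moments finite, $E\omega_i=0$ and $E\omega_i^2=E\omega_i^3=1$. The bootstrap distribution function is denoted by $G^W$.

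- **Moment estimates.** Let $M=3$ if $h>\lambda_r$, let $M=4$ if $\lambda_{r'}<h\le\lambda_r$, and let $M=J+1$ if $h\le\lambda_{r'}$. For $2\le j\le M$ form the local estimators
$$\tilde\mu_{j,i}=\prod_{q=1}^j(Y_i-Y_{i+q}).$$
If $h\le\lambda_{r_j}$, let $\hat\mu_j$ be the least squares polynomial of degree $\lceil r_j\rceil-1$ fitted to the $\tilde\mu_{j,i}$ with $|x_i-x_0|\le\lambda_{r_j}$. Otherwise, with $\operatorname{sgn}0=1$, let
$$\hat\mu_j(x_i)=(\operatorname{sgn}w_i)^j\,\frac{\sum_pw_p^j\tilde\mu_{j,p}}{\sum_p|w_p|^j}. \tag{1.5}$$

- **Moment-oriented bootstrap.** Draw $\epsilon_i^*$ from the centred normal mixture with moments $\hat\mu_2(x_i),\dots,\hat\mu_M(x_i)$ given by Lemma 8.2(iii). If that lemma does not apply to these numbers, use $N(0,1)$. The bootstrap distribution function is denoted by $G^*$.

The idea of matching smoothed moments is Bunke's. Our version differs in the local estimators, in the number of matched moments, and in keeping the unsmoothed pivot (1.2).

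Section 2 gives an Edgeworth expansion that shows where each moment first enters. Section 3 treats the estimated ingredients of that expansion. The main results are in Section 4, and Section 5 applies them to confidence intervals. A discussion follows in Section 6. The proofs are in Section 7, and the lemmas they rest on are in Section 8.

## 2 Edgeworth expansions

All bounds are uniform over the models under consideration and are asserted for large $n$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event is negligible if its probability is. We write $X=\tilde O(c_n)$ if $E|X|^q=O(c_n^q)$ for every $q$. In that case, for every $\gamma>0$, we have $|X|\le N^\gamma c_n$ outside a negligible event.

Let $I=\{i:|x_i-x_0|\le3h\}$ and $u_i=(x_0-x_i)/h$. Let $\|\cdot\|_h$ denote the supremum over $[x_0-3h,x_0+3h]$, taken over design points in the case of moments. The pivot depends only on the $Y_i$ with $i\in I$. Put

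$$b_f(x)=\sum_iw_i(x)f(x_i)-f(x),\qquad b=b_m,\qquad V=\sum_iw_i^2\mu_2(x_i),$$

$$a_i=\frac{w_i}{V^{1/2}},\qquad B=\frac{b(x_0)}{V^{1/2}},\qquad \rho_j=\sum_ia_i^j\mu_j(x_i).$$

Call a model *admissible* if the $F_i$, $i\in I$, satisfy (A4) and $\|b\|_h\le C\delta$, with any constants independent of $n$. No smoothness is required. In an admissible model $V\asymp N^{-1}$, $B=O(1)$ and $\rho_j=O(\delta^{j-2})$. Every model in $\mathcal P$ is admissible. These facts follow from Lemmas 8.1 and 8.2.

Define functions $\Psi_j$ by the power series

$$\Phi\big(t\sqrt{1+y^2}-y-B\big)=\sum_{j\ge0}\Psi_j(t,B)\,y^j .$$

For example, $\Psi_3(t,0)=(2t^2+1)\phi(t)/6$ and $\Psi_4(t,0)=(t^3-3t)\phi(t)/12$.

**Lemma 2.1** *Assume (A1) and let $L\ge1$. In every admissible model, uniformly in $t$,*

$$G(t)=\Phi(t-B)+\sum_{j=3}^{L+2}\rho_j\Psi_j(t,B)+\sum_{p=2}^L\delta^pe_p(t)\phi(t-B)+O(\delta^{L+1}). \tag{2.1}$$

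*The $e_p$ are polynomials of bounded degree with bounded coefficients. In two admissible models, the second marked by primes, the coefficients of $e_p$ differ by at most*

$$C\Big(\delta^{-1}\|b-b'\|_h+\sum_{j=2}^{p+1}\|\mu_j-\mu_j'\|_h\Big).$$

*None of the functions $\Psi_j(\cdot,0)$, $j\ge3$, vanishes identically.*

The residuals bring an off-diagonal quadratic form into $\hat V$. Sommerfeld bounds this form and obtains a remainder $N^{-1+\gamma}$. Here it is expanded to any order under the same Cramér condition. Subtracting two expansions gives the following comparison.

**Lemma 2.2** *Assume (A1) and let $L\ge1$. For two admissible models, uniformly in $t$,*

$$\begin{aligned}
G'(t)-G(t)={}&\Phi(t-B')-\Phi(t-B)+\sum_{j=3}^{L+2}(\rho_j'-\rho_j)\Psi_j(t,B)\\
&+O\Big(\delta|B-B'|+\delta\|b-b'\|_h+\sum_{p=2}^L\delta^p\sum_{j=2}^{p+1}\|\mu_j-\mu_j'\|_h+\delta^{L+1}\Big).
\end{aligned} \tag{2.2}$$

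## 3 Asymptotic behavior of the bootstrap estimates of bias and moments

Superscripts $W$ and $*$ mark the quantities of Section 2 in the two bootstrap models. Both models have the bias function $b_{\tilde m}$. Let $\mathcal P^0\supset\mathcal P$ be the class obtained by dropping (A3).

**Lemma 3.1** *Assume (A1). Uniformly over $\mathcal P^0$,*
$$\|b_{\tilde m}-b\|_h=\tilde O(h^kg^s+hN^{-2})=\tilde O\big(\delta(D_1+D_4)\big),$$
*and $\|b_{\tilde m}\|_h\le C\delta$ outside a negligible event.*

### 3.1 Wild bootstrap

**Lemma 3.2** *Assume (A1). Uniformly over $\mathcal P^0$,*
$$\sup_{|\xi|\le1}\Big|\int e^{\mathrm i\xi t}\,d(G^W-G)(t)\Big|=O_P(\Delta_n^W).$$

### 3.2 Moment-oriented bootstrap

**Lemma 3.3** *Assume (A1) to (A4). Outside a negligible event the moment-oriented bootstrap model is admissible. On the complement of that event,*

$$B^*-B=\tilde O(D_1+D_2+D_4),\qquad \rho_3^*-\rho_3=\tilde O(D_3+D_4),$$

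$$\rho_j^*-\rho_j=\tilde O(\delta^{j-2}\psi_{r_j})\qquad(4\le j\le M).$$

*If $2\le j\le M$ and $h\le\lambda_{r_j}$, then $\|\hat\mu_j-\mu_j\|_h=\tilde O(\psi_{r_j})$.*

## 4 Rates of convergence of the bootstrap distributions

**Theorem 4.1** *Assume (A1) to (A4).*

*(i) For every $q\ge1$,*
$$\sup_{\mathcal P}\big(E\|G^*-G\|_\infty^q\big)^{1/q}=O(\Delta_n).$$

*(ii) If (A5) also holds, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat G}\ \sup_{\mathcal P}P\big(\|\hat G-G\|_\infty\ge c\Delta_n\big)\ge\tfrac13 .$$
*The infimum is over all estimators based on $Y_1,\dots,Y_n$.*

We have $D_2\le h^k$, $D_2\le N^{1/2}h^kn^{-r/(2r+1)}$ and $D_3,D_4,D_5\le N^{-1}$. So $\Delta_n$ is never of larger order than either bound in Sommerfeld's Theorem 4.1. If $h=o(\lambda_r)$, then $D_3+D_4+D_5=o(N^{-1})$.

To conclude that one method is better than the other, we also need a lower bound for the wild bootstrap.

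**Theorem 4.2** *Assume (A1) to (A5). There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}P\big(\|G^W-G\|_\infty\ge c\Delta_n^W\big)>0 .$$

By (1.4), $\Delta_n=o(\Delta_n^W)$ holds if and only if

$$h=o\big(n^{-1/(2r+1)}\big)\qquad\text{and}\qquad D_1=o(h^k+N^{-1}).$$

Under these conditions the wild bootstrap is therefore not rate optimal. We now optimize over the bandwidth and the kernel.

**Corollary 4.1** *Assume (A2) to (A5), with $l\ge2$ an integer. Consider all bandwidths and all kernels of order $k\le l$ that satisfy (A1).*

*(i) In every case $\Delta_n^W\ge cn^{-2l/(2l+3)}$.*

*(ii) Let $r=l$, with $r'$ arbitrary. Among kernels with $\int K^3\ne0$, the best minimax rate is $n^{-l/(l+1)}$. It is attained by $G^*$ with $k=l$ and $h\asymp n^{-(3l+1)/((2l+1)(l+1))}$.*

*(iii) Let $r=r'=l$. Among all kernels, the best minimax rate is $n^{-3l/(2l+3)}$. It is attained by $G^*$ with $k=l$, $v\ge l$ and $h\asymp n^{-(8l+3)/((2l+1)(2l+3))}$. Such kernels exist.*

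The exponents of $1/n$ compare as follows. Neither bound in Sommerfeld's Theorem 4.1 can improve on column (i).

| $l$ | (i) wild | (ii) moment-oriented, $v=0$ | (iii) moment-oriented, $v\ge l$ |
|---|---|---|---|
| $2$ | $4/7$ | $2/3$ | $6/7$ |
| $4$ | $8/11$ | $4/5$ | $12/11$ |
| $\to\infty$ | $1$ | $1$ | $3/2$ |

It remains to explain why we keep the pivot (1.2). Sommerfeld's second pivot $T_2$ replaces $\hat V$ by

$$\hat V_2=\sum_iw_i^2\sum_j\bar w_j(x_i)\frac{(Y_j-Y_{j-1})^2}{2}.$$

Here the $\bar w_j$ are Gasser–Müller weights with bandwidth $\lambda$ and a compactly supported Lipschitz kernel $\bar K$ of integral one.

**Proposition 4.1** *Assume (A1), $r>0$, $C_0>1$, $\lambda\asymp\lambda_r$ and $h=o(\lambda)$. Consider the models with $m=0$ and normal errors whose variance function lies in $\mathcal H(r)$ and is at least $1/2$. For some $c>0$ and all large $n$, every estimator of the distribution function of $T_2$ has, in one of these models, Kolmogorov error at least $cn^{-r/(2r+1)}$ with probability at least $1/3$.*

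In particular, the rate (4.18) of Sommerfeld (1997) for $T_2$, which is faster than $n^{-1/2}$, cannot hold uniformly over a Hölder ball. The cause is the smoothing bias of $\hat V_2$, which changes the scale of the pivot.

## 5 Bootstrap confidence intervals

Let $\hat t_\alpha=\inf\{t:G^*(t)\ge1-\alpha\}$. The associated one-sided interval for $m(x_0)$ is $(\hat m(x_0)-\hat t_\alpha\hat V^{1/2},\infty)$.

**Theorem 5.1** *Assume (A1) to (A4). For every $\gamma>0$,*
$$\sup_{\mathcal P}\ \sup_{0<\alpha<1}\big|P(T<\hat t_\alpha)-(1-\alpha)\big|=O(N^\gamma\Delta_n).$$
*With the choices of Corollary 4.1(iii), the coverage error is $O(n^{-3l/(2l+3)+\gamma})$.*

For $l\ge4$ this is $o(n^{-1})$, with a single level of resampling. The bound in Sommerfeld's Theorem 5.1 is never below $n^{-2l/(2l+3)}$. For local polynomial Wald intervals with fixed quantiles, Calonico, Cattaneo & Farrell (2022) find the optimal coverage error $n^{-l/(l+1)}$. They work with a random design and do not assume smooth error moments.

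## 6 Discussion

1. The terms $D_1,\dots,D_4$ are the costs of not knowing the bias, the variance that scales the bias, the third moment and the fourth moment. The term $D_5$ comes from the first moment for which no smoothness is assumed.

2. For $v=0$, the term $D_3$ equals $N^{-1}$ when $r=0$ and formally becomes Hall's $N^{-1/2}n^{-1/2}$ as $r\to\infty$. It thus connects arbitrary heteroscedasticity with identically distributed errors.

3. Sommerfeld's Corollary 4.1 assigns the same rate to both methods when $m$, $\mu_2$ and $\mu_3$ are equally smooth and the bandwidth is tuned for the approximation. By Corollary 4.1(i) and (ii), the present moment-oriented bootstrap has a strictly better worst-case rate in that situation.

4. Kernels with $v\ge1$ take negative values, and the bandwidths in Corollary 4.1(ii) and (iii) give longer intervals than the bandwidth that is best for the wild bootstrap. We make no claim about constants or small samples.

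5. The smoothness indices are taken as known and $h$ is nonrandom. The lower bounds concern the estimation of $G$. We do not claim that the coverage bound of Theorem 5.1 is optimal.

## 7 Proofs

**Proof of Lemma 2.1:** We use the notation $Q=\hat V/V$ of Section 8. Replace $T$ by $T1\{|Q-1|\le1/2\}$. This changes the distribution function and the characteristic function negligibly, and it makes $E|T|$ bounded.

Apply Esseen's smoothing inequality with cut-off $U=N^{L+1}$, comparing with the expansion of Lemma 8.3 of length $L+1$. There are three ranges of frequencies.

- On $|\xi|\le1/U$ the integrand is bounded.
- On $1/U\le|\xi|\le N^\gamma$, Lemma 8.3 gives $O(\delta^{L+2}N^{C\gamma}\log N)$. This is $O(\delta^{L+1})$ for small $\gamma$.
- On $N^\gamma\le|\xi|\le U$ both transforms are negligible, by Lemma 8.4.

Fourier inversion gives (2.1), since the terms of order $L+1$ are $O(\delta^{L+1})$. The bounds for $e_p$ come from Lemma 8.3.

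Finally, the distribution function $\Phi(t\sqrt{1+y^2}-y)$ has mean $y(1+y^2)^{-1/2}$ and fourth moment $3-2y^4(1+y^2)^{-2}$. The first series has all its odd coefficients nonzero. The second has all its even coefficients of order at least four nonzero. Hence $\Psi_j(\cdot,0)\not\equiv0$ for $j\ge3$. □

**Proof of Lemma 3.1:** We begin with a fact about polynomial fits. Suppose that variables attached to the design points have bounded moments of every order, a bounded range of dependence, and means $f(x_i)+O(1/n)$ with $f\in\mathcal H(\sigma)$, $\sigma>0$. Let $\hat f$ be their least squares polynomial of degree $\lceil\sigma\rceil-1$ on $|x-x_0|\le\lambda_\sigma$.

In the basis $((x_0-x)/\lambda_\sigma)^q$, the coefficients of $\hat f$ are linear statistics with weights $O(1/(n\lambda_\sigma))$. The fit reproduces the Taylor polynomial of $f$ at $x_0$. Since $(n\lambda_\sigma)^{-1/2}=\lambda_\sigma^\sigma$, it follows that

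$$\hat f(x)-f(x)=\sum_{q<\sigma}\zeta_q\Big(\frac{x_0-x}{\lambda_\sigma}\Big)^q+O(|x-x_0|^\sigma),\qquad \zeta_q=\tilde O(\lambda_\sigma^\sigma). \tag{7.1}$$

The $O$-term is nonrandom.

Apply this to $\tilde m$ and use Lemma 8.1. We obtain

$$\|b_{\tilde m}-b\|_h\le C\max_q|\zeta_q|\Big(1\{s>0\}(h/g)^k+(h/g)N^{-2}\Big)+Ch^l .$$

The first assertion follows, because $h=O(g)$ and $N^{1/2}hN^{-2}\le N^{-1}n^{-1/2}\le D_4$. For the second, use $h^k=O(\delta)$ and the bound $\max_q|\zeta_q|\le g^lN^\gamma$. If $s>0$, take $\gamma$ so small that $g^sN^\gamma\le1$. □

**Proof of Lemma 3.2:** For $i\in I$ we have $\hat\epsilon_i-\epsilon_i=-\sum_pw_p(x_i)\epsilon_p-b(x_i)=\tilde O(\delta)$. Hence $N^{-1}\sum_{i\in I}|\hat\epsilon_i|^q=\tilde O(1)$ for every $q$, and

$$\sum_iw_i^j\big(\hat\epsilon_i^j-\mu_j(x_i)\big)=\tilde O(N^{1-j}\delta),\qquad j=2,3 .$$

It follows that $V^W/V-1=O_P(\delta)$ and $\rho_3^W-\rho_3=O_P(\delta^2)$. By Lemma 3.1,
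$$B^W-B=O_P(D_1+D_4+\delta|B|)=O_P(\Delta_n^W).$$
Now apply Lemma 8.3 with $L=1$ to the true model and, conditionally, to the wild bootstrap model. That lemma does not need Cramér's condition. □

**Proof of Lemma 3.3:** Integrating out $\epsilon_{i+1},\dots,\epsilon_{i+j}$ gives

$$E\tilde\mu_{j,i}=E\prod_{q=1}^j\big(\epsilon_i+m(x_i)-m(x_{i+q})\big)=\mu_j(x_i)+O(1/n).$$

The $\tilde\mu_{j,i}$ are $j$-dependent and have bounded moments. If $h\le\lambda_{r_j}$, then (7.1) yields $\|\hat\mu_j-\mu_j\|_h=\tilde O(\psi_{r_j})$. Otherwise $\psi_{r_j}=\delta$, and (1.5) gives $\sum_iw_i^j\hat\mu_j(x_i)=\sum_iw_i^j\tilde\mu_{j,i}$. In both cases

$$\sum_iw_i^j(\hat\mu_j-\mu_j)(x_i)=\tilde O(N^{1-j}\psi_{r_j}). \tag{7.2}$$

*Admissibility.* We work outside a negligible event. By Lemmas 3.1 and 8.2(iii), it suffices to show that the vectors $(\hat\mu_j(x_i))_{2\le j\le M}$, $i\in I$, lie in a fixed compact subset of the set $\mathcal O_M$ defined before Lemma 8.2. They are bounded. For $M=3$ the only further requirement is $\hat\mu_2\ge c$, which follows from (7.2).

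For $M>3$, compare with the mixture $\bar F=\sum_p|w_p|^MF_p/\sum_p|w_p|^M$, which satisfies (A4). For $j<M$ we have $h\le\lambda_{r_j}$ and $r_j>0$. So both $\hat\mu_j(x_i)$ and the $j$-th moment of $\bar F$ equal $\mu_j(x_0)+o(1)$. If $M$ is even, $\hat\mu_M(x_i)$ is within $o(1)$ of the $M$-th moment of $\bar F$, by (1.5) and (7.2). If $M$ is odd, it does not enter the Hankel matrix. Lemma 8.2(i), applied to $\bar F$, gives the claim.

*The error bounds.* By (7.2), $V^*/V-1=\tilde O(\psi_r)$. We have

$$B^*-B=\frac{b_{\tilde m}(x_0)-b(x_0)}{(V^*)^{1/2}}+B\big((V/V^*)^{1/2}-1\big),$$

$$\rho_j^*-\rho_j=\frac{\sum_iw_i^j(\hat\mu_j-\mu_j)(x_i)}{(V^*)^{j/2}}+\rho_j\big((V/V^*)^{j/2}-1\big). \tag{7.3}$$

Lemma 8.1 gives $|B|\le C(N^{1/2}h^k+D_4)$. This proves the bound for $B^*$, and it shows that $\rho_j^*-\rho_j=\tilde O(\delta^{j-2}\psi_{r_j})$ for $3\le j\le M$. When $h>\lambda_r$, the case $j=3$ is the assertion.

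When $h\le\lambda_r$, insert (7.1) and use (8.2). Since $h^r=\psi_r(h/\lambda_r)^r$,

$$N^2\sum_iw_i^3(\hat\mu_3-\mu_3)(x_i)=\tilde O\Big(\psi_r\big((h/\lambda_r)^{\min(v,r)}+N^{-1}\big)\Big).$$

A Taylor expansion of $\mu_3$ gives in the same way $|\rho_3|\le C\delta(h^{\min(v,r)}+N^{-1})$. So (7.3) is $\tilde O(D_3+\delta^3\psi_r)$ for $j=3$. □

**Proof of Theorem 4.1:** *Part I (upper bound).* Since $\Delta_n\ge N^{-J/2}$ and $\|G^*-G\|_\infty\le1$, negligible events can be ignored. Apply Lemma 2.2 with $L=M-2$ to the true model and the bootstrap model.

By Lemmas 3.1 and 3.3, the terms involving $B$, $b$ and $\rho_3,\dots,\rho_M$ are $\tilde O(\Delta_n)$. The double sum in (2.2) is empty if $M=3$. Otherwise it contains only moments of order $j<M$, which are fitted by polynomials, so it is $\tilde O(\delta^2\psi_{r'})$. The last term $\delta^{M-1}$ equals $D_3$, $D_4$ or $D_5$ according as $M=3$, $4$ or $J+1$.

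*Part II (lower bound).* We use Le Cam's two-point method. It suffices to show that every subsequence has a further subsequence along which the assertion holds for some $c$. We may thus assume that all five ratios $D_\nu/\Delta_n$ converge. Let $\nu$ be the largest index with a positive limit. Then $D_\nu\asymp\Delta_n$, and the later terms are $o(\Delta_n)$.

Let $\chi$ be smooth, compactly supported, and equal to one on $|u|\le5\max(1,\sup_n h/g)$. Put $\chi_q(u)=u^q\chi(u)$. For $2\le j\le J+1$ choose $f_j$, polynomial on $[-1,1]$ and zero elsewhere, with

$$\int y^qf_j(y)\phi(y)\,dy=1\{q=j\},\qquad 0\le q\le J+1 .$$

To *perturb moment $j$ by a function $\theta$* means to give $\epsilon_i$ the density $(1+\theta(x_i)f_j)\phi$. This adds $\theta$ to $\mu_j$ and leaves the other moments up to order $J+1$ unchanged.

Under $P_0$ the errors are standard normal. Both $P_0$ and $P_1$ have $m=0$ unless stated otherwise. For a small constant $\kappa>0$, the alternative $P_1$ is as follows.

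1. If $\nu=1$, take $m(x)=\kappa g^l\chi_k((x_0-x)/g)$.

2. If $\nu=2$, give both models the function $m(x)=c_0(x_0-x)^k$, with a fixed $c_0>0$ such that $m\in\mathcal H(l)$. Perturb moment $2$ by $\kappa\psi_r\chi((x_0-x)/\Lambda_r)$.

3. If $\nu=3$, perturb moment $3$ by $\kappa\psi_r\chi_v((x_0-x)/\Lambda_r)$ when $v\le r$, and by $\kappa\psi_r(h/\Lambda_r)^r\chi_v((x_0-x)/h)$ when $v>r$.

4. If $\nu=4$, perturb moment $4$ by $\kappa\psi_{r'}\chi((x_0-x)/\Lambda_{r'})$.

5. If $\nu=5$, perturb moment $J+1$ by $\kappa\delta K((x_0-x)/h)^{J+1}$.

A smooth bump of width $\Lambda\le1$ and amplitude at most $\kappa\Lambda^\sigma$ has $\mathcal H(\sigma)$-norm $O(\kappa)$. Since $\psi_\sigma\le\Lambda_\sigma^\sigma$, assumption (A5) shows that both models lie in $\mathcal P$ for small $\kappa$. In each case the squared perturbations sum to $O(\kappa^2)$ over the design. Therefore

$$E_0(dP_1/dP_0)^2\le e^{C\kappa^2}. \tag{7.4}$$

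Fix $\kappa$ so small that the total variation distance is at most $1/3$.

Let $G_0,G_1$ be the two distribution functions of $T$, and apply Lemma 2.2 with $L=J$. The term $\delta^{J+1}$ and the change in $\rho_{J+2}$ are $o(\Delta_n)$. Lemma 8.1 gives the remaining terms.

- If $\nu=1$, then $|B_1-B_0|\asymp D_1$. The $\rho_j$ are unchanged, and the other terms are $O(\delta D_1)$.

- If $\nu=2$, then $|B_0|\asymp N^{1/2}h^k$ and $B_1=B_0(1+\kappa\psi_r)^{-1/2}$. So $|B_1-B_0|\asymp D_2$. Both models have $\rho_3=0$. The other terms are $O(\delta D_2+\delta^2\psi_r)$, and $\delta^2\psi_r\le D_4=o(\Delta_n)$.

- If $\nu\ge3$, let $j$ be the perturbed moment. Both models have $b=0$, and $|\rho_j^{(1)}-\rho_j^{(0)}|\asymp\delta^{j-2}\|\theta\|_h\asymp D_\nu$. For $\nu=3$ this uses $\theta(x_i)=\kappa\delta^{-1}D_3u_i^v$ on $I$ and $\int u^vK^3\ne0$. For $\nu=4,5$ it uses $\int K^4>0$ and $\int K^{2J+2}>0$. The other terms are $O(\delta^{j-1}\|\theta\|_h)=O(\delta D_\nu)$. Recall that $\Psi_j(\cdot,0)\not\equiv0$.

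In every case $\|G_1-G_0\|_\infty\ge2c\Delta_n$ for some $c>0$. The events $\{\|\hat G-G_0\|_\infty<c\Delta_n\}$ and $\{\|\hat G-G_1\|_\infty<c\Delta_n\}$ are then disjoint. Their probabilities under $P_0$ and $P_1$, respectively, sum to at most $4/3$. One of them is therefore at most $2/3$. □

**Proof of Theorem 4.2:** We again pass to subsequences. If $D_1/\Delta_n^W$ stays away from zero, Theorem 4.1(ii) applies. So assume that $\Delta_n^W\asymp\max(h^k,\delta^2)$, with the same term the larger one throughout.

For distribution functions $F,F'$ put

$$d(F,F')=\sup_\varrho\Big|\int\varrho(\xi)\int e^{\mathrm i\xi t}\,d(F-F')(t)\,d\xi\Big|,$$

where $\varrho\in C^2(\mathbb R)$ is supported in $[-1,1]$ and $|\varrho''|\le1$. The Fourier transform of such a $\varrho$ has derivative $O((1+t^2)^{-1})$. Integration by parts gives $d(F,F')\le C\|F-F'\|_\infty$. By Lemma 3.2 there is $C_1$ such that, in every model of $\mathcal P^0$,

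$$P\big(d(G^W,G)\le C_1\Delta_n^W\big)\ge1/2 .$$

Take pair 2 of the preceding proof if $h^k\ge\delta^2$, and pair 3 otherwise. Build it with $r=0$ and with a *large* constant $\kappa$. The perturbation is $O(\kappa\delta)$ and tends to zero. So for large $n$ we have $P_0\in\mathcal P$ and $P_1\in\mathcal P^0$, and (7.4) still holds.

For pair 2, $|B_1-B_0|\ge c\kappa h^k$ and $\rho_3=0$ in both models. For pair 3, $B=0$ in both models and $\rho_3$ changes by at least $c\kappa\delta^2$. Lemma 8.3 with $L=1$ therefore gives, for large $n$,

$$d(G_1,G_0)\ge(c_1\kappa-C_2)\Delta_n^W,$$

with $c_1>0$ and $C_2$ independent of $\kappa$.

Choose $\kappa$ so that $c_1\kappa-C_2\ge C_1+1$. The event $\mathcal E=\{d(G^W,G_0)\ge\Delta_n^W\}$ then has $P_1(\mathcal E)\ge1/2$. By the Cauchy–Schwarz inequality and (7.4), $P_0(\mathcal E)\ge e^{-C\kappa^2}/4$. □

**Proof of Corollary 4.1:** Since $h=O(g)$, we have $D_1\ge cN^{1/2}h^l$, and $D_1=N^{1/2}h^l$ when $k=l$. Balancing this term against $N^{-1}$ proves (i).

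For (ii) and (iii) we may assume $h\le\lambda_l$, since otherwise $D_1\ge c$. Then $\psi_l=n^{-l/(2l+1)}$.

In (ii), balance $N^{1/2}h^l$ against $D_3=N^{-1/2}\psi_l$. This gives the stated bandwidth and rate. At that bandwidth, with $k=l$, we have $D_2\le D_1$ and $D_4,D_5\le N^{-3/2}=O(D_3)$.

In (iii), balance $N^{1/2}h^l$ against $D_4=N^{-1}\psi_l$, which is present for every kernel. This again gives the stated bandwidth and rate. If $k=l\le v$, then $D_2\le D_1$ and $D_3=\delta h^l\le D_1$. Also $D_5\le N^{-2}=O(D_4)$, because $l\ge2$. The required kernels are given by Lemma 8.5. □

**Proof of Proposition 4.1:** Choose a smooth compactly supported $\chi$ with $\chi(0)=1$ and $\int\chi\bar K=0$. Compare the variance functions $1$ and $1+\kappa\lambda^r\chi((x_0-x)/\lambda)$. For small $\kappa$, both lie in $\mathcal H(r)$ and the Kullback–Leibler distance is $O(\kappa^2)$.

Write $T_2=\sigma X(1+S)^{-1/2}$, where $X\sim N(0,1)$, $\sigma^2=V/E\hat V_2$ and $S=\hat V_2/E\hat V_2-1$. In the first model $\sigma^2=1$. In the second, $\sigma^2=1+\kappa\lambda^r(1+o(1))$, because $h=o(\lambda)$.

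The variable $S$ is a sum of $O(n\lambda)$ centred, 1-dependent terms with weights $O(1/(n\lambda))$. So $ES^2=O(\lambda^{2r})$. The $O(N)$ terms that share an error with $X$ have a sum of $L^2$-norm $O(N^{1/2}/(n\lambda))=o(\lambda^r)$. The sum of the others is centred and independent of $X$. A Taylor expansion in $S$ now gives

$$Ee^{-T_2^2}=(1+2\sigma^2)^{-1/2}+o(\lambda^r).$$

The function $e^{-t^2}$ has total variation $2$. Hence the two distribution functions of $T_2$ differ by at least $c\lambda^r$. We conclude as in the proof of Theorem 4.1(ii). □

**Proof of Theorem 5.1:** Put $\eta=N^\gamma\Delta_n$. By Theorem 4.1(i), $\|G^*-G\|_\infty\le\eta$ outside a negligible event. On the complement of that event, $\{T<\hat t_\alpha\}=\{G^*(T)<1-\alpha\}$ lies between the two events $\{G(T)<1-\alpha\mp\eta\}$. For $0\le u\le1$, the probability $P(G(T)<u)$ differs from $u$ by at most the largest jump of $G$. That jump is negligible by Lemma 2.1. □

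## 8 Some technical lemmas

**Lemma 8.1** *Assume (A1). For $|x-x_0|\le3h$ we have $\sum_iw_i(x)=1$ and $w_i(x)=N^{-1}K((x-x_i)/h)+O(N^{-2})$. For fixed integers $q\ge0$ and $j\ge1$,*

$$\sum_iw_i(x)\Big(\frac{x-x_i}h\Big)^q=\int u^qK+O(N^{-2}), \tag{8.1}$$

$$\sum_iw_i^ju_i^q=N^{1-j}\Big(\int u^qK^j+O(N^{-1})\Big). \tag{8.2}$$

*If $f\in\mathcal H(l)$, then $\|b_f\|_h=O(h^k+hN^{-2})$. If $f(x)=((x_0-x)/g)^q$, then*
$$\|b_f\|_h=O\big(1\{q\ge k\}(h/g)^k+(h/g)N^{-2}\big).$$

**Proof:** The first two claims are immediate, and (8.2) is a Riemann sum. For (8.1), let $y=(x-x_i)/h$. The weight $w_i(x)$ is the integral of $K$ over a cell of length $1/N$ with midpoint $y$. On that cell,
$$y^q-u^q=qu^{q-1}(y-u)+O(N^{-2}).$$
The function $u^{q-1}K(u)$ is Lipschitz and $y-u$ has integral zero. So each of the $O(N)$ cells contributes an error $O(N^{-3})$. The bounds for $b_f$ follow from (8.1) and Taylor's formula at $x$. □

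For $M\ge3$, let $\mathcal O_M$ be the set of vectors $(\mu_2,\dots,\mu_M)$ whose Hankel matrix $(\mu_{p+q})_{0\le p,q\le\lfloor M/2\rfloor}$ is positive definite. Here $\mu_0=1$ and $\mu_1=0$.

**Lemma 8.2** *(i) The moment vectors of the centred laws that satisfy (A4) with given constants form a compact subset of $\mathcal O_M$.*

*(ii) For these laws, $|Ee^{\mathrm i(t_1\epsilon+t_2\epsilon^2)}|\le\exp\{-c\min(1,|t|^2)\}$.*

*(iii) One can assign measurably to each $\mu\in\mathcal O_M$ a centred normal mixture with these moments. On every compact subset of $\mathcal O_M$ the assigned laws satisfy (A4) with common constants.*

**Proof:** The laws in (i) form a weakly compact set on which all moments are continuous. None has finite support, since an almost periodic characteristic function violates (A4). This proves (i).

In particular, the covariance matrix of $(\epsilon,\epsilon^2)$ is uniformly positive definite. Taylor's formula then gives (ii) for small $|t|$, and (A4) gives it elsewhere.

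For (iii), put
$$\mu_j^{(z)}=\sum_{0\le q\le j/2}\binom j{2q}(2q-1)!!\,(-z)^q\mu_{j-2q}.$$
A law with these moments, convolved with $N(0,z)$, has moments $\mu_j$. Let $z$ be the largest of $1,\frac12,\frac14,\dots$ for which the least Hankel eigenvalue of $\mu^{(z)}$ is at least half that of $\mu$. If $M$ is even, append $\mu_{M+1}^{(z)}=0$.

By Gaussian quadrature (Akhiezer, 1965, Chapter 1), there is a unique law with $\lfloor M/2\rfloor+1$ atoms and these moments. Its atoms are the zeros of an orthogonal polynomial, so they depend continuously on the moments. Convolve this law with $N(0,z)$.

On a compact subset of $\mathcal O_M$, the number $z$ is bounded below and the atoms are bounded. The mixtures then have bounded moments, and their densities are bounded below on $[-1,1]$. This implies (A4). □

For the next two lemmas write

$$T=ZQ^{-1/2},\qquad Z=X+B,\qquad X=\sum_ia_i\epsilon_i,\qquad Q=\hat V/V.$$

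Let $H=(w_j(x_i))_{i,j}$, $\beta=(b(x_i))_i$ and $\mathsf A=\operatorname{diag}(a_i^2)$. The residual vector is $(\mathrm{Id}-H)\epsilon-\beta$. Put

$$(d_{ij})=(\mathrm{Id}-H)^\top\mathsf A(\mathrm{Id}-H),\qquad (d_i)=-2(\mathrm{Id}-H)^\top\mathsf A\beta,\qquad \bar d=EQ-1 .$$

With $\eta_i=\epsilon_i^2-\mu_2(x_i)$ we have $Q-1=Q_1+Q_2$, where

$$Q_1=\sum_ia_i^2\eta_i,\qquad Q_2=\bar d+\sum_id_i\epsilon_i+\sum_i(d_{ii}-a_i^2)\eta_i+\sum_{i\ne j}d_{ij}\epsilon_i\epsilon_j . \tag{8.3}$$

All indices run over $I$. If $V\asymp N^{-1}$, $\|b\|_h=O(\delta)$ and $\sum_{i\in I}\mu_2(x_i)=O(N)$, then the numbers

$$B,\qquad a_i/\delta,\qquad \bar d/\delta^2,\qquad d_i/\delta^3,\qquad \big(d_{ij}-a_i^21\{i=j\}\big)/\delta^4 \tag{8.4}$$

are bounded. In admissible models they are Lipschitz functions of $(b/\delta,\mu_2)$ in the norm $\|\cdot\|_h$.

We use the inequalities of Whittle (1960). For independent centred variables and $p\ge2$,

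$$\Big\|\sum_ic_i\epsilon_i\Big\|_p^2\le C\sum_ic_i^2\|\epsilon_i\|_p^2,\qquad \Big\|\sum_{i\ne j}c_{ij}\epsilon_i\epsilon_j\Big\|_p^2\le C\sum_{i\ne j}c_{ij}^2\|\epsilon_i\|_{2p}^2\|\epsilon_j\|_{2p}^2 .$$

**Lemma 8.3** *Assume (A1) and let $L\ge1$. Suppose that $V\asymp N^{-1}$, $\|b\|_h\le C\delta$ and $N^{-1}\sum_{i\in I}E|\epsilon_i|^q\le C$ for a sufficiently large $q=q(L)$. Then, for $|\xi|\le N^{1/8}$ and $\tau=\mathrm i\xi$,*

$$Ee^{\tau T}=e^{\tau B+\tau^2/2}\Big(1+\sum_{p=2}^L\delta^p\tilde e_p(\tau)\Big)+\sum_{j=3}^{L+2}\rho_j\int e^{\tau t}\,d\Psi_j(t,B)+O\big(\delta^{L+1}(1+|\xi|)^C\big).$$

*The $\tilde e_p$ are polynomials of bounded degree with bounded coefficients, and $\tilde e_p(0)=0$. In admissible models their coefficients satisfy the Lipschitz bound of Lemma 2.1.*

**Proof:** *Step 1: removing the square root.* Define polynomials $\Pi_p$ by
$$\exp\{z((1+y)^{-1/2}-1)\}=\sum_p\Pi_p(z)y^p .$$
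Then $\Pi_0=1$, and $\Pi_p(0)=0$ for $p\ge1$. Whittle's inequalities give $Z=O(1)$ and $Q-1=O(\delta)$ in as many moments as we need. Taylor's formula on $|Q-1|\le1/2$, and the bound $|e^{\tau T}|=1$ elsewhere, yield

$$Ee^{\tau T}=e^{\tau B}\sum_{p=0}^LE\big[\Pi_p(\tau Z)(Q_1+Q_2)^pe^{\tau X}\big]+O\big(\delta^{L+1}(1+|\xi|)^{L+1}\big).$$

It remains to expand expectations of the form $E[X^{n_0}Q_1^{n_1}Q_2^{n_2}e^{\tau X}]$.

*Step 2: factorization.* Multiply out the sums in $X$ and in (8.3). Call each resulting factor $\epsilon_i$ or $\eta_i$ a *letter*. By (8.4), the coefficient of a product of letters is a bounded number times $\delta^{n_1+2n_2}$, times one further factor $\delta$ for each letter.

Group the letters into classes of equal index. Let $U_i$ be the product of the letters in the class with index $i$. By independence, the expectation of the whole product times $e^{\tau X}$ is

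$$Ee^{\tau X}\prod_{\text{classes}}\frac{E[U_ie^{\tau a_i\epsilon_i}]}{Ee^{\tau a_i\epsilon_i}} .$$

The denominators are $1+o(1)$, since $\xi^2a_i^2\mu_2(x_i)=O(N^{-1/4})$.

Expand each ratio in powers of $\tau a_i$. Suppose that the class has $\nu$ letters, of which $e$ equal $\eta_i$. The coefficient of $(\tau a_i)^{\nu'}$ is a polynomial in the moments of $\epsilon_i$. It is homogeneous of weight $\nu+\nu'+e$, where $\mu_j$ has weight $j$. It vanishes if $\nu+\nu'=1$, because letters are centred. Expand also

$$Ee^{\tau X}=e^{\tau^2/2}\exp\Big\{\sum_{j=3}^{L+2}\frac{\tau^j}{j!}\sum_ia_i^j\operatorname{cum}_j(\epsilon_i)+O(\delta^{L+1}|\xi|^{L+3})\Big\}. \tag{8.5}$$

The expression in braces is $o(1)$, and its $j$-th term has order $\delta^{j-2}$.

*Step 3: counting orders.* Each class has one summation index, which takes $O(\delta^{-2})$ values. So a term of the expansion has order $\delta^p$, where

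$$p=n_1+2n_2+\sum_{\text{classes}}(\nu+\nu'-2)+p_0 \tag{8.6}$$

and $p_0$ is the order taken from (8.5). Every summand in (8.6) is nonnegative.

The derivatives of the ratios in Step 2 are bounded by $C(1+E|\epsilon_i|^q)$. The Taylor remainders and the terms with $p>L$ thus contribute $O(\delta^{L+1}(1+|\xi|)^C)$.

Different classes have different indices. We remove this restriction by inclusion and exclusion. A term in which indices are merged contains the same moments and has order at least $p+2$.

After this, the part of order $p$ is $\delta^pe^{\tau B+\tau^2/2}$ times a polynomial in $\tau$. Each coefficient is a fixed linear combination of averages, over several indices, of products of moments and of the numbers (8.4). For $p=0$ the polynomial is $1$. For $p\ge1$ it vanishes at $\tau=0$.

*Step 4: the highest moment.* In a class, $e\le n_1+n_2$. By (8.6), a term of order $p$ therefore contains no moment of order above $p+2$.

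Suppose that it contains $\mu_j(x_i)$ with $j=p+2\ge3$. Then either it is the linear term in the $j$-th cumulant of (8.5), or all of the following hold: $n_2=p_0=0$; all letters from $Q_1$ lie in the class of $i$; and every other class has $\nu+\nu'=2$. Each of those other classes sums to $\sum_{i'}a_{i'}^2\mu_2(x_{i'})=1$. So these terms add up to $\rho_j$ times a function of $(\tau,B)$.

To identify that function, put $y=a_i\epsilon_i$. The terms in question take from $Q-1$ only $y^2$, since the centring of $\eta_i$ lowers the order of the moment. The other errors enter only at order zero, where their weighted sum acts as a standard normal variable $Z_0$. The function is therefore the coefficient of $y^j$ in

$$E\exp\big\{\tau(Z_0+y+B)(1+y^2)^{-1/2}\big\},$$

which is $\int e^{\tau t}\,d\Psi_j(t,B)$.

For $p=1$ there are no other terms. Indeed, a term of order one either is the third cumulant term of (8.5) or has a class of weight three, and the only moment polynomials of weight three are multiples of $\mu_3$. For $p\ge2$ the other terms define $\tilde e_p$. They involve only the numbers (8.4) and moments of order at most $p+1$. This gives the Lipschitz bound. □

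The next proof uses two known devices: symmetrization of quadratic forms, as in Götze (1979), and conditioning on most of the sample, as in Bickel, Götze & van Zwet (1986). It also uses the inequality of Esseen (1966) for a random vector $S\in\mathbb R^R$:

$$P(|S|\le z)\le C_Rz^R\int_{|t|\le1/z}|Ee^{\mathrm it\cdot S}|\,dt . \tag{8.7}$$

**Lemma 8.4** *Assume (A1), and let $0<\gamma\le1/8$ and $A>0$. In admissible models, $Ee^{\mathrm i\xi T}$ is negligible, uniformly in $N^\gamma\le|\xi|\le N^A$.*

**Proof:** *Reduction to a quadratic phase.* Put $Z'=N^{-1/4}Z$ and $Q'=N^{1/4}(Q-1)$. Outside a negligible event, $|Z'|\le1$ and $|Q'|\le1$. Let $\chi$ be a smooth cut-off equal to one on $[-1,1]$, and set

$$f(z,y)=\chi(z)\chi(y)\exp\big\{\mathrm i\xi zN^{1/4}\big((1+N^{-1/4}y)^{-1/2}-1\big)\big\}.$$

Outside that event, $e^{\mathrm i\xi T}=e^{\mathrm i\xi Z}f(Z',Q')$.

The derivatives of $f$ of order $j$ are $O(|\xi|^j)$. So its Fourier transform is bounded and has negligible mass outside the disc of radius $|\xi|N^{1/12}$. By Fourier inversion, it suffices to show that

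$$\varphi=Ee^{\mathrm i(\xi_1X+\xi_2Q)}$$

is negligible whenever $|\xi_1|\ge N^\gamma/2$ and $|\xi_2|\le2|\xi_1|N^{1/3}$.

*Case 1: $|\xi_2|\le N^{7/4}$.* Choose a set $I_0$ of $M_0=\lceil N^\gamma\max(1,N/\xi_1^2)\rceil$ indices with $|a_i|\ge c\delta$. This is possible because $M_0=o(N)$. Condition on all other errors. Up to a constant, the phase is

$$\sum_{i\in I_0}(\alpha_i\epsilon_i+\xi_2d_{ii}\epsilon_i^2)+\Theta,$$

where

$$\alpha_i=\xi_1a_i+\xi_2\Big(d_i+2\sum_{j\notin I_0}d_{ij}\epsilon_j\Big),\qquad \Theta=\xi_2\sum_{i\ne j\in I_0}d_{ij}\epsilon_i\epsilon_j .$$

The bracket is $\tilde O(N^{-3/2})$. So, outside a negligible event, $|\alpha_i|\ge c|\xi_1|\delta/2$ for all $i\in I_0$.

Moreover $\Theta=\tilde O(|\xi_2|M_0N^{-2})=\tilde O(N^{-1/8})$. To see this, use $|\xi_2|\le N^{7/4}$ if $\xi_1^2\ge N$, and $|\xi_2|\le2|\xi_1|N^{1/3}$ otherwise.

Expand $e^{\mathrm i\Theta}$ to $p$ terms, with expected error $O(N^{-p/8})$. This produces polynomially many monomials with bounded coefficients, each involving at most $2p$ errors. By Lemma 8.2(ii), the remaining errors in $I_0$ contribute a factor of modulus at most

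$$\exp\{-c(M_0-2p)\min(1,\xi_1^2/N)\}\le\exp(-c'N^\gamma).$$

Since $p$ is arbitrary, $\varphi$ is negligible.

*Case 2: $|\xi_2|>N^{7/4}$.* If $u_i$ and $u_j$ lie in a compact subset of $(1,2)$, then $a_i=a_j=0$. Hence $d_{ij}=\sum_pa_p^2w_i(x_p)w_j(x_p)$, and

$$N^2d_{ij}=\frac{\Gamma(u_i,u_j)+o(1)}{NV},\qquad \Gamma(u,u')=\int K(y)^2K(u-y)K(u'-y)\,dy .$$

Thus $\Gamma$ is the Gram kernel of the continuous functions $y\mapsto K(y)K(u-y)$. Such a function is supported in $[u-1,1]$. It is nonzero whenever $K(u/2)\ne0$, and by (A1) this happens for $u$ arbitrarily close to $2$. Nonzero continuous functions whose supports shrink to a point span a space of infinite dimension. So for every $R$ there are $R$ points in $(1,2)$ at which $\Gamma$ gives a nonsingular matrix.

Take small disjoint intervals around these points. A *tuple* is a set of $R$ indices with one $u_i$ in each interval. Choose disjoint sets $I_1$ and $I_2$, each a union of at least $cN$ disjoint tuples. If the intervals are small enough, the matrix $(N^2d_{ij})$ between a tuple of $I_1$ and a tuple of $I_2$ has least singular value at least $c$.

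Let $\tilde\epsilon_j$ be the difference of $\epsilon_j$ and an independent copy, and let $\varphi_i$ be the characteristic function of $\epsilon_i$. Condition on the errors outside $I_1\cup I_2$ and apply the Cauchy–Schwarz inequality twice. Only the bilinear part of the phase survives:

$$|\varphi|^4\le E\exp\Big\{2\mathrm i\xi_2\sum_{i\in I_1,\,j\in I_2}d_{ij}\tilde\epsilon_i\tilde\epsilon_j\Big\}=E\prod_{i\in I_1}\big|\varphi_i(2\xi_2N^{-2}S_i)\big|^2,$$

where $S_i=N^2\sum_{j\in I_2}d_{ij}\tilde\epsilon_j$.

For a tuple of $I_1$, let $S\in\mathbb R^R$ be the vector of its $S_i$. By Lemma 8.2(ii) and the singular value bound, $|Ee^{\mathrm it\cdot S}|\le e^{-cN|t|^2}$ for $|t|\le1$. Inequality (8.7) gives $P(|S|\le N^{1/4})\le CN^{-R/4}$.

So, outside an event of probability $CN^{1-R/4}$, every tuple of $I_1$ contains an index with $|2\xi_2N^{-2}S_i|\ge2R^{-1/2}$. By (A4) the product is then at most $e^{-cN}$. Since $R$ is arbitrary, $\varphi$ is negligible. □

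**Lemma 8.5** *For all integers $k\ge2$ and $R\ge1$ there is a smooth kernel of order $k$ that satisfies (A1) and has $v\ge R$.*

**Proof:** Take a smooth weight that is positive exactly on $1/2<|u|<1$. Multiplying it by a suitable polynomial gives a kernel $K_0$ of order $k$ with $1$ in its support.

Consider the smooth functions $\chi$ with compact support in $(-1,1)$ and $\int u^q\chi=0$ for $0\le q\le k$. One of them has $\int\chi^3\ne0$. Otherwise polarization would give $\int\chi^2\tilde\chi=0$ for any two such functions $\chi,\tilde\chi$. Every $\chi^2$ would then be a polynomial on $(-1,1)$, and hence zero.

With such a $\chi$, put

$$K(u)=K_0(u)+\sum_{p=1}^Rc_p\,\chi\big((u-y_p)/z\big).$$

Choose the $y_p$ and $z>0$ so that the added bumps have disjoint supports in $(-1/2,1/2)$. Then $K$ has order $k$ for any $c_p$. For $0\le q<R$,

$$\int u^qK^3=\int u^qK_0^3+\sum_pc_p^3\,z\int(y_p+zu)^q\chi^3(u)\,du .$$

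The last integral is a polynomial in $y_p$ of exact degree $q$. Setting the right-hand sides to zero therefore gives a nonsingular linear system for $c_1^3,\dots,c_R^3$. Its solution defines the required kernel. □
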